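# Convex quadratic symmetric cone optimization of Laplacian type with few coupling equations: an interior-point method with work nearly linear in the graph size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic optimization over a product of symmetric cones, each of dimension at most $k$ and rank at most $\nu$. The Hessian is assumed to be of Laplacian type on an arbitrary weighted graph with $m$ vertices and edges. This includes block diagonally dominant Hessians. At most $p$ equations may involve more than one cone. Given a strictly feasible point and a bound on an optimal solution, a randomized interior-point method finds a feasible $\varepsilon$-optimal point in an expected number of
$$O\big(\sqrt{\nu}\,m\,k\,(k+p)^3\log^{22}(mk)\,\log(mk\Gamma)\big)$$
exact arithmetic operations. Here $\Gamma$ is polynomial in $1/\varepsilon$, the norms of the data, the given bound and the inverse of the smallest eigenvalue of the starting point. The square root of the total rank, which occurs in the standard iteration bounds, does not occur in this bound on the total work.

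*Key words and phrases.* Interior-point methods, convex quadratic optimization, symmetric cone, connection Laplacian, low-stretch spanning tree.

## 1. Introduction

Let $\mathcal V=\mathcal V_1\oplus\cdots\oplus\mathcal V_N$ be a direct sum of Euclidean Jordan algebras with the trace inner product, and let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_N$ be its cone of squares [8]. We call the components $x_i\in\mathcal V_i$ *blocks*. Each $\mathcal V_i$ has dimension at most $k$ and rank at most $\nu$, so the rank $r$ of $\mathcal V$ lies between $N$ and $N\nu$. We study the convex quadratic symmetric cone optimization (CQSCO) problem
$$(P)\qquad \min\ f(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ x\in\mathcal K,$$
where $Q\succeq0$ and $\mathcal A$ is surjective.

Wang, El Ghami and Steihaug [17] give the iteration bound $O(\sqrt r\log r\log(r/\varepsilon))$ for a kernel function-based interior-point method (IPM) for $(P)$. Bounds of this kind charge a full Newton system for each of about $\sqrt r$ iterations. They therefore yield no work bound below $N^{3/2}$, even when one Newton system can be solved in nearly linear time. We ask whether the factor $\sqrt r$ is needed in that situation.

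We say that $Q$ is *of Laplacian type* if it is given in the form
$$\langle h,Qh\rangle=\sum_{i=1}^N\langle h_i,Q_ih_i\rangle+\sum_{e=ij}w_e\|F_ih_i-O_eF_jh_j\|^2. \tag{1.1}$$
The second sum runs over the edges of a graph on $\{1,\dots,N\}$. Here $Q_i\succeq0$, $w_e>0$, the maps $F_i:\mathcal V_i\to\mathbf R^{2k}$ are linear, and the $O_e$ are orthogonal. Let $m\ge2$ be the number of vertices plus the number of edges.

This class contains the Dirichlet energies of vector- and matrix-valued functions on graphs. It also contains the *block diagonally dominant* operators, those with $Q_{ii}\succeq\sum_{j\ne i}w_{ij}I$ for given weights $w_{ij}=w_{ji}\ge\|Q_{ij}\|$ (Lemma A.3).

Linear systems in block diagonally dominant matrices with blocks of bounded size can be solved in nearly linear time [13]. Cone constraints have proved harder.

- Chen, Peng and Wang [4] obtained nearly linear time for the nonnegative orthant and a graph Laplacian. Their method compresses convex functions of one variable.
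- Vladu [16] obtained $\tilde O(N^{1/3})$ iterations for the orthant and a symmetric M-matrix.
- Dong, Lee and Ye [7] and Gu and Song [10] treat convex blocks, but require small treewidth.
- Fefferman and Guillén Pegueroles [9] approximate a related selection problem in fixed dimension, up to a constant factor.

| Cones | Structure | Work, up to logarithms | Ref. |
|---|---|---|---|
| symmetric | arbitrary | $\sqrt r$ Newton systems | [17] |
| none | block diagonally dominant, bounded $k$ | $m$ | [13] |
| orthant | symmetric M-matrix, no equations | $N^{1/3}m$ | [16] |
| orthant | Laplacian, no equations | $m$ | [4] |
| symmetric | Laplacian type, $p$ coupling equations | $\sqrt\nu\,mk(k+p)^3$ | Theorem 1.1 |

Table 1. Complexity results for convex quadratic problems

Throughout the paper we make the following assumption.

**(A)** We are given $x^0\in\operatorname{int}\mathcal K$ with $\mathcal Ax^0=b$, and a number $R$ with $\operatorname{tr}x_i^0\le R/2$ for all $i$. Some optimal solution of $(P)$ satisfies $\operatorname{tr}x_i\le R$ for all $i$.

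Put
$$\Gamma=\frac{R}{\lambda_{\min}(x^0)}\Big(2+\frac{R\|c\|+R^2\|Q\|}{\varepsilon}\Big).$$
We count exact real arithmetic operations, including comparisons and square roots. Each $\mathcal V_i$ is given by its multiplication table in an orthonormal basis.

**Theorem 1.1.** *Assume (A). Let $Q$ be of Laplacian type, and let at most $p$ of the equations $\mathcal Ax=b$ involve more than one block. There is a randomized IPM that always returns a feasible point whose objective value is within $\varepsilon$ of the optimum. Its expected number of operations is*
$$O\big(\sqrt\nu\,m\,k\,(k+p)^3\log^{22}(mk)\,\log(mk\Gamma)\big).$$
*If all $O_e=I$, then $k(k+p)^3$ may be replaced by $(k+p)^3$.*

There is no assumption on the graph, its weights, or strict complementarity. For graphs of bounded degree, $mk^3$ is the cost of inverting the diagonal blocks of one Newton matrix by Gaussian elimination. To our knowledge, no earlier bound for this class is at once nearly linear in $m$, polynomial in $k$ and logarithmic in $1/\varepsilon$.

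The method keeps a tree-like part of $Q$ exactly and represents the rest by forces, which it updates one at a time at random. After each update it restores centrality in every block. A single update can move all blocks. The main point is that the total squared variation of the blocks during a phase is nevertheless nearly linear in expectation. A second argument shows that correcting the oldest linearization error first keeps every block centered.

Several ingredients are borrowed. Lazy updating of Hessians goes back to Karmarkar [11], and its analysis on dyadic windows appears in [7]. Random sparse steps along the central path appear in [5], and IPMs with very many cheap steps in [3]. Sampling the edges outside a low-stretch tree is due to Kelner et al. [12]. Our force update and its Lyapunov function are modeled on the dual-free method of Shalev-Shwartz [15]. The oldest-first rule resembles the greedy rule of Dietz and Sleator [6].

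Section 2 collects the facts on barriers and the structure needed from $Q$. Section 3 presents and analyzes the method, and Section 4 contains conclusions. Technical lemmas and the graph construction are in the appendices.

## 2. Preliminaries

### 2.1. Properties of the barrier function

Let $X_i=\{z\in\mathcal K_i:\operatorname{tr}z\le R\}$ and $X=\prod_iX_i$. By (A), we may replace $\mathcal K$ by $X$. Define
$$\phi_i(z)=-\log\det z-\log(R-\operatorname{tr}z),\qquad \phi(x)=\sum_i\phi_i(x_i).$$
Then $\phi_i$ is a self-concordant barrier with parameter at most $\nu+1$. Its gradient and Hessian cost $O(k^3)$ operations. Write $\|h\|_z=\langle h,\nabla^2\phi_i(z)h\rangle^{1/2}$, and let $\|\cdot\|_z^*$ be the dual norm. We have
$$\|\nabla\phi_i(z)\|_z^*\le\sqrt{\nu+1},\qquad \|v\|_z^*\le\lambda_{\max}(z)\|v\|\le R\|v\|. \tag{2.1}$$

**Lemma 2.1** (Section 4.1 in [14]). *Let $z,z'\in\operatorname{int}X_i$ and $d=\|z'-z\|_z$. Then*

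(i) *$\phi_i(z')-\phi_i(z)-\langle\nabla\phi_i(z),z'-z\rangle\ge d-\log(1+d)\ge\frac14\min(d,d^2)$.*

(ii) *The open unit ball of $\|\cdot\|_z$ around $z$ lies in $\operatorname{int}X_i$. If $d<1$, then $(1-d)\|h\|_z\le\|h\|_{z'}\le\|h\|_z/(1-d)$ and*
$$\|\nabla\phi_i(z')-\nabla\phi_i(z)-\nabla^2\phi_i(z)(z'-z)\|_z^*\le d^2/(1-d).$$

Fix $0<\delta\le1/2$. Let $\rho_i$ be the minimum of $\delta$ and the Riemannian distance of the metric $\nabla^2\phi_i$. It is a metric, and by Lemma A.1,
$$\tfrac12\min(\delta,d)\le\rho_i(z,z')\le2\min(\delta,d). \tag{2.2}$$

**Lemma 2.2.** *If $\|g-\nabla\phi_i(z)\|_z^*\le\beta\le1/8$, then for all $z'\in\operatorname{int}X_i$,*
$$\phi_i(z')-\phi_i(z)-\langle g,z'-z\rangle\ge\tfrac1{32}\rho_i(z,z')^2-2\beta^2 .$$

*Proof.* The left side is at least $\frac14\min(d,d^2)-\beta d$, and $\beta d\le\frac18\min(d,d^2)+2\beta^2$. Now use (2.2). □

### 2.2. Splittings and layouts

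Write $\|h\|_G^2=\langle h,Gh\rangle$. A *splitting* of $Q$ is a representation
$$Q=G+\sum_{e=1}^M\sigma_eB_e^TB_e,\qquad G=\sum_jG_j,\quad G_j\succeq0,\quad\sigma_e=\pm1,$$
in which each $B_e$ has at most $2k$ rows, involves at most two blocks, and
$$B_e^TB_e\preceq G\ \text{ for all }e,\qquad \sum_eB_e^TB_e\preceq2Q. \tag{2.3}$$
Stacking the $B_e$, we write $Q=G+B^TSB$, where $S$ is a diagonal matrix of signs. Note that $G\preceq3Q$. Let $n\ge2$ be an upper bound on the total number of blocks, terms $G_j$ and maps $B_e$.

A *layout* is a rooted binary tree of height $O(\log n)$ whose leaves are the blocks and the terms $G_j$. Let $U$ be a node.

- Block $i$ *crosses* $U$ if, among the leaf $i$ and the terms $G_j$ that involve $x_i$, some lie below $U$ and some do not.
- An equation *crosses* $U$ if it involves a block below $U$ and a block not below $U$.

The *interface* $z_U(x)$ consists of the crossing blocks of $x$ and, for each crossing equation, its partial sum over the blocks below $U$. The *width* $\tau\ge k$ is an upper bound on the dimensions of all interfaces.

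**Lemma 2.3.** *Under the hypotheses of Theorem 1.1, there are a splitting with $n=O(mk\log^4m)$ and a layout of width $2k+p$. If all $O_e=I$, one can take $n=O(m\log^2m)$. They can be computed in $O(n\tau^3\log n)$ operations.*

*Proof.* See Appendix B. □

Layouts allow Gaussian elimination with cheap updates. Attach $\frac12\|x\|_{G_j}^2$ to leaf $j$ and a strictly convex quadratic function of $x_i$ to leaf $i$. Consider minimizing the sum subject to $\mathcal Ax=b$.

Let $q_U(z)$ be the minimum of the sum of the functions below $U$, subject to $z_U(x)=z$ and to the equations whose blocks all lie below $U$. It is a convex quadratic function on an affine subspace. The minimizing blocks below $U$ are unique and affine in $z$. Hence $q_U$, and the affine map from $z$ to the optimal interfaces of the two children, are obtained from the children's functions in $O(\tau^3)$ operations.

It follows that building this structure, or reading the whole minimizer, costs $O(n\tau^3)$. Changing one leaf, or reading one block of the minimizer, costs $O(\tau^3\log n)$.

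## 3. An interior-point method for CQSCO

In this section we fix an arbitrary splitting and a layout of width $\tau$. The parameters are
$$L=\lceil C_0\log n\rceil,\quad \delta=\frac{c_0}{L^3},\quad \beta=80L\delta^2,\quad \gamma=\frac\beta\delta,\quad \theta=\frac{\delta^2}{\sqrt{\nu+1}},$$
and a step size $\alpha\in(0,1)$. The absolute constants are chosen in this order: $\alpha$ small, then $c_0$ small, then $C_0$ large. In particular, $\gamma L^2=80c_0$ is as small as we wish, and $L$ exceeds the height of the layout. The letter $C$ denotes absolute constants that do not depend on these choices.

### 3.1. Framework of the method

Let $t>0$, and let $u=(u_e)$ have the format of $Bx$. A triple $(x,u,g)$ is *$t$-centered* if $x\in\operatorname{int}X$, $\mathcal Ax=b$, and
$$t(Gx+c+B^TSu)+g\perp\ker\mathcal A,\qquad \max_i\|g_i-\nabla\phi_i(x_i)\|_{x_i}^*\le15\delta^2,\qquad t\|Bx-u\|^2\le n. \tag{3.1}$$
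For $u=Bx$ and $g=\nabla\phi(x)$, these conditions define the point of the central path with $\mu=1/t$.

A *phase* turns a $t$-centered triple into a $t'$-centered one, where $|t'/t-1|\le\theta$. First multiply $g$ by $t'/t$. To simplify the notation during the phase, also multiply $Q,G,c$ by $t'$ and $B,u$ by $\sqrt{t'}$, so that $t'=1$. With the *force* $y=B^TSu$ we then have
$$Gx+c+y+g\perp\ker\mathcal A. \tag{3.2}$$
Moreover $\|Bx-u\|^2\le2n$, and $\|g_i-\nabla\phi_i(x_i)\|_{x_i}^*\le20\delta^2$ by (2.1).

Each block has an *anchor* $\bar x_i$, an *offset* $o_i$ and an integer *age*. The first two define a quadratic model of the barrier,
$$\psi_i(z)=\phi_i(\bar x_i)+\langle\nabla\phi_i(\bar x_i)+o_i,z-\bar x_i\rangle+\tfrac12\|z-\bar x_i\|_{\bar x_i}^2 .$$
At all times, the current point is defined implicitly by
$$x=\arg\min\Big\{\tfrac12\|z\|_G^2+\langle c+y,z\rangle+\sum_i\psi_i(z_i):\ \mathcal Az=b\Big\},\qquad g_i=\nabla\psi_i(x_i). \tag{3.3}$$
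It is maintained as in Section 2.2, and (3.2) always holds. There are three elementary operations.

- A *force move* changes one $u_e$ by a vector of norm at most $\delta$.
- A *correction* of block $i$ sets its offset and its age to zero.
- A *refresh* of block $i$ sets $\bar x_i:=x_i$ and $o_i:=g_i-\nabla\phi_i(x_i)$, and increases its age by one. It changes neither $x$ nor $g$.

The first two operations are called *moves*. Time counts moves, and $x(s)$ is the point after $s$ moves.

Each move is followed by a *sweep*, which finds blocks to refresh. Every node $U$ stores a time $s_U$ and the vector $z_U(x(s_U))$. Put
$$\|h\|_U^2=\sum_{j\text{ below }U}\|h\|_{G_j}^2+\sum_{i\text{ below }U}\|h_i\|_{\bar x_i}^2 .$$
The sweep at time $s$ runs down from the root. It visits the leaves changed by the move and all their ancestors. It visits any other child $U$ of a visited node if and only if
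$$\|x(s)-x(s_U)\|_U>\delta/L. \tag{3.4}$$
A visit sets $s_U:=s$ and stores the current interface. Finally, every visited block with $\|x_i-\bar x_i\|_{\bar x_i}\ge\delta$ is refreshed.

When (3.4) is tested, the leaves below $U$ have not changed since the sweep at time $s_U$. So the square of its left side is the second derivative of $q_U$ in the direction $z_U(x(s))-z_U(x(s_U))$. The test therefore costs $O(\tau^2)$ operations.

```
One phase

Input: a triple (x, u, g), rescaled as above.
begin
  for all i: anchor_i := x_i;  o_i := g_i − ∇φ_i(x_i);  age_i := 1;
  build the elimination structure; set s_U := 0 for all nodes U;
  CORRECT;
  draw T* uniformly from {0, ..., LM − 1}   (T* := 0 if M = 0);
  repeat T* times
    draw e uniformly from {1, ..., M};
    ξ := α(B_e x − u_e);
    if ‖ξ‖ > Ln then fail;
    K := ⌈‖ξ‖/δ⌉;
    repeat K times:  u_e := u_e + ξ/K;  sweep;  CORRECT;
  if ‖Bx − u‖² ≤ n then return (x, u, g) else fail;
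end

CORRECT: while some age is positive,
           correct a block of largest age, then sweep.
```
Figure 1. One phase of the IPM for CQSCO

An attempt also fails if it uses more than $L^{12}n\tau^3$ operations. After a failure, the phase is repeated from the same input. A *step* is one pass through the outer loop. The first call of CORRECT also counts as a step, with $\xi=0$.

### 3.2. Analysis of the method

All results in this subsection hold for every outcome of the random choices. A move is *regular* if all ages are at most $L$ when it starts. Lemmas 3.1–3.4 concern a run all of whose moves so far are regular. Lemma 3.5 removes this restriction.

We interpolate $u$ and the offsets linearly within each move. Then $x$ and $g$ are continuous, piecewise affine functions of time. Put $\eta_i=g_i-\nabla\phi_i(x_i)$.

**Lemma 3.1.** *Each move displaces $x$ by at most $\delta$ in the norm $\|\cdot\|_{\rm root}$. At all times,*
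$$\|x_i-\bar x_i\|_{\bar x_i}\le3\delta,\qquad\|o_i\|_{\bar x_i}^*\le\beta,\qquad\|\eta_i\|_{x_i}^*\le\beta .$$
*If $o_i=0$, then $\|\eta_i\|_{x_i}^*\le10\delta^2$.*

*Proof.* We use induction on time. A move adds a linear term $v$ to (3.3), and the displacement $h$ satisfies $\|h\|_{\rm root}^2=-\langle v,h\rangle$. For a force move, $|\langle v,h\rangle|\le\delta\|B_eh\|\le\delta\|h\|_G$. For a correction, $|\langle v,h\rangle|\le\beta\|h_i\|_{\bar x_i}$, and $\beta\le\delta$. This proves the first claim.

After a sweep, each node $U$ with parent $U'$ satisfies $\|x(s_{U'})-x(s_U)\|_U\le\delta/L$. Indeed, $U$ is tested or visited whenever $U'$ is visited, and the norm changes only when both are visited. Also $\|x_i(s_i)-\bar x_i\|_{\bar x_i}<\delta$ at the leaf $i$. Summing along the path from the root gives $\|x_i-\bar x_i\|_{\bar x_i}\le2\delta$. Hence the bound $3\delta$ holds during the next move.

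By Lemma 2.1(ii),
$$\|\eta_i\|_{x_i}^*\le(1+4\delta)\|o_i\|_{\bar x_i}^*+10\delta^2.$$
A refresh replaces $o_i$ by $\eta_i$, and the initial offsets have norm at most $20\delta^2$. So an offset of age $a\le L+1$ has norm at most $20a\delta^2(1+4\delta)^a\le\beta$. The same estimate bounds $\eta_i$. □

For a block $i$, put $\rho_i(s,s')=\rho_i(x_i(s),x_i(s'))$. For a term $G_j$, put $\rho_j(s,s')=\|x(s)-x(s')\|_{G_j}$. Let $I=[s,s']$ have integer endpoints. For any leaf $a$, define the squared variation
$$V_a(I)=\max\sum_l\rho_a(s^{(l)},s^{(l+1)})^2,$$
where the maximum is over increasing sequences of integers in $I$.

Let $\mathrm{cor}_i(I)$ and $\mathrm{ref}_i(I)$ count the corrections and the refreshes of block $i$ in $I$. Without an index, $V$, $\mathrm{cor}$ and $\mathrm{ref}$ denote the sums over all leaves. Put
$$\Delta(I)=\sum_a\rho_a(s,s')^2,\qquad Z_i=V_i+\delta^2\mathrm{cor}_i,\qquad Z=V+\delta^2\mathrm{cor}.$$
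Both $V$ and $Z$ are superadditive over non-overlapping intervals.

By (2.2), consecutive anchors of a block are at $\rho_i$-distance at least $\delta/2$. Thus
$$\mathrm{ref}_i(I)\le1+4V_i(I)/\delta^2, \tag{3.5}$$
and the term $1$ can be omitted if $I$ starts at time $0$.

For $z\in\operatorname{int}X$ with $\mathcal Az=b$, define
$$W_z(I)=-\int_I\langle dy,x-z\rangle,\qquad W(I)=W_{x(s)}(I),$$
$$D_i(z)=\phi_i(z_i)-\phi_i(x_i)-\langle g_i,z_i-x_i\rangle .$$
The quantity $D_i(z)$ depends on time through $x$ and $g$.

**Lemma 3.2.** *With $A_i=\int_I\langle dg_i,x_i-z_i\rangle$, one has*
$$W_z(I)=\Big[\tfrac12\|x-z\|_G^2\Big]_s^{s'}+\sum_iA_i,\qquad \Big|A_i-\big[D_i(z)\big]_s^{s'}\Big|\le C\gamma\,(Z_i(I)+\delta^2).$$

*Proof.* Differentiate (3.2), pair with $x-z\in\ker\mathcal A$, and integrate. This gives the identity.

Next, $dD_i(z)=\langle dg_i,x_i-z_i\rangle+\langle\eta_i,dx_i\rangle$. On a stretch of time where $\psi_i$ is fixed, $\int\langle\eta_i,dx_i\rangle$ is the increment of $(\psi_i-\phi_i)(x_i)$. By Lemmas 2.1(ii) and 3.1, this increment is $O(\beta\delta)$, however long the stretch is. During a correction of block $i$, the integral is also $O(\beta\delta)$ by Lemma 3.1. There are at most $1+\mathrm{ref}_i+\mathrm{cor}_i$ stretches. Now use (3.5) and $\beta\delta=\gamma\delta^2$. □

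The following lemma bounds the net displacement over an interval. Its error term is proportional to the motion and the corrections in the interval, with no term proportional to $N$.

**Lemma 3.3.** *One has $\frac1{32}\Delta(I)\le W(I)+C\gamma Z(I)$.*

*Proof.* Take $z=x(s)$ in Lemma 3.2. It suffices to show that
$$A_i\ge\tfrac1{32}\rho_i(s,s')^2-C\gamma Z_i(I).$$

**Case 1:** $Z_i(I)\ge\delta^2/4$. Here $D_i(z)$ vanishes at time $s$. At time $s'$ it is at least $\frac1{32}\rho_i(s,s')^2-2\beta^2$, by Lemma 2.2. Since $\beta^2\le\gamma\delta^2$, the claim follows from Lemma 3.2.

**Case 2:** $Z_i(I)<\delta^2/4$. Then block $i$ has no correction and at most one refresh in $I$. Let $H,H'$ be the Hessians of $\psi_i$ before and after the refresh, and let $h,h'$ be the corresponding displacements of $x_i$. If there is no refresh, take $H'=H$ and $h'=0$. Direct integration gives
$$A_i=\tfrac12\|h+h'\|_{H'}^2+\tfrac12\big(\|h\|_H^2-\|h\|_{H'}^2\big).$$
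All points involved are within $O(\delta)$ of one another in the local norms. By Lemma 2.1(ii) and (2.2), the first term is at least $\frac1{32}\rho_i(s,s')^2$. The second has absolute value at most $C\delta\|h\|_H^2\le C\delta V_i(I)$, and $\delta\le\gamma$. □

**Lemma 3.4.** *Let $I$ lie within one step, and let $\ell$ be the norm of the change of $u$ during $I$. Then*
$$\max\{\Delta(I),W(I)\}\le C\big(\ell^2+\gamma Z(I)\big). \tag{3.6}$$
*If $I$ has at most $2^L$ moves, then*
$$V(I)\le CL^2\big(\ell^2+\gamma\delta^2\,\mathrm{cor}(I)\big). \tag{3.7}$$

*Proof.* Let $Y^2$ be the maximum of $\Delta([s,s''])$ over the integers $s''\in I$. By convexity, $\|x-x(s)\|_G\le Y$ throughout $I$. Only one $u_e$ changes, and it moves monotonically along a segment. So (2.3) gives $W([s,s''])\le\ell Y$. Lemma 3.3 yields $Y^2/32\le\ell Y+C\gamma Z(I)$, which implies (3.6).

Apply Lemma A.2 to each leaf, and apply (3.6) to the dyadic subintervals of $I$. On each scale, their values of $\ell^2$ sum to at most $\ell^2$, and their values of $Z$ sum to at most $Z(I)$. Hence
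$$V(I)\le CL^2\big(\ell^2+\gamma V(I)+\gamma\delta^2\mathrm{cor}(I)\big).$$
Since $\gamma L^2$ is small, (3.7) follows. □

**Lemma 3.5.** *All moves are regular, and every step has fewer than $2^{L-1}$ moves.*

*Proof.* Consider the first $K\le2^{L-1}$ moves of a step, and assume that these and all earlier moves are regular. We show that $K<2^{L-1}$ and that all ages are still at most $L$. The lemma then follows by induction.

Recall that $\|\xi\|\le Ln$. By (3.5) and (3.7), these moves satisfy
$$\mathrm{cor}\le N+\mathrm{ref}\le2N+CL^4n^2/\delta^2+CL^2\gamma\,\mathrm{cor}.$$
At most $\lceil Ln/\delta\rceil$ of them are force moves. So $K\le CL^4n^2/\delta^2$, which is less than $2^{L-1}$ when $C_0$ is large.

Now consider the part of the current call of CORRECT executed so far. At its start all ages are at most $1$. Let $n_a$ count the occasions on which a block reaches age $a$, including the blocks of age $1$ at the start. Then $n_1\le N+K<2^L$.

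Fix $a\ge1$. Consider the maximal intervals $I$ of consecutive moves of this call that begin with some age at least $a$. By the oldest-first rule, every move in these intervals corrects a block of age at least $a$. So together they contain at most $n_a$ moves.

Suppose that a block reaches age $a$ at time $s$ and next changes age, to $a+1$, at time $s'$. Then $[s,s']$ lies within one of the intervals, and $\rho_i(s,s')\ge\delta/2$. For a given block, such periods do not overlap. By (3.7) with $\ell=0$,
$$n_{a+1}\le\frac4{\delta^2}\sum_IV(I)\le CL^2\gamma\,n_a\le\frac{n_a}2 .$$
Therefore $n_{L+1}<1$, so no age exceeds $L$. □

**Lemma 3.6.** *Let $I$ consist of the initial step and $T$ further steps, with vectors $\xi^0,\dots,\xi^{T-1}$. Then $Z(I)\le5V(I)+\delta^2N$, and the number of operations is at most*
$$C\tau^3\Big(L(n+T)+L\delta^{-2}\sum_l\|\xi^l\|^2+L^3\delta^{-2}V(I)\Big).$$

*Proof.* We have $\mathrm{ref}\le4V/\delta^2$ and $\mathrm{cor}\le N+\mathrm{ref}$. This gives the first claim. The number of force moves is at most $T+\sum_l\|\xi^l\|^2/\delta^2$. Each move or refresh costs $O(L\tau^3)$, including the visits to the ancestors of the changed leaves.

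Suppose that $U$ is visited because of (3.4). The anchors below $U$ have not changed since the sweep at time $s_U$. By Lemma 3.1 and (2.2),
$$(\delta/L)^2\le C\sum_{a\text{ below }U}\rho_a(s_U,s)^2 .$$
For fixed $U$ these intervals do not overlap. Each leaf lies below at most $L$ nodes. So there are at most $CL^3V/\delta^2$ such visits. □

### 3.3. Complexity of the method

**Theorem 3.7.** *Assume (A), and let a splitting of size $n$ with a layout of width $\tau$ be given. A feasible $\varepsilon$-optimal point of $(P)$ can be found in an expected number of*
$$O\big(\sqrt\nu\,n\,\tau^3\log^{18}n\,\log(n\nu\Gamma)\big)$$
*operations.*

*Proof.* Steps 1–4 concern one attempt at a phase, in the rescaled notation. We assume $M\ge1$. If $M=0$, then (3.7) and Lemma 3.6 show directly that the attempt succeeds.

**Step 1: Set up a stopped process.**

Let $x^*$ minimize $f+\phi$ subject to $\mathcal Ax=b$. Put
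$$\zeta=B(x-x^*),\qquad\omega=u-Bx^*,\qquad\text{so that}\qquad Bx-u=\zeta-\omega.$$
Subtract the optimality condition for $x^*$ from (3.2), and pair with $x-x^*$. Together with the convexity of $\phi$, this gives
$$\langle\zeta-\omega,S\zeta\rangle=\|x-x^*\|_Q^2+\langle g-\nabla\phi(x^*),x-x^*\rangle\ge\|x-x^*\|_Q^2+\sum_iD_i(x^*). \tag{3.8}$$
Moreover, $\|\zeta\|^2\le2\|x-x^*\|_Q^2$ by (2.3), and $D_i(x^*)\ge-2\beta^2$ by Lemma 2.2.

For the analysis, ignore the operation budget and run $T=LM$ random steps, numbered $l=0,\dots,T-1$. Freeze the process if $\|Bx-u\|>Ln$ at the start of a random step; from then on $\xi=0$. Let $\chi_l$ indicate that the process is not frozen in step $l$.

Let $t_l$ be the starting time of step $l$, and let $t_T$ be the final time. A superscript $l$ denotes the value at time $t_l$. Put
$$v^l=y^{l+1}-y^l,\qquad\kappa_l=\chi_l\big(\|\zeta^l\|^2+\|\omega^l\|^2\big),\qquad\Theta=\frac1M\sum_{l<T}\mathbf E\kappa_l,\qquad Z=Z([0,t_T]).$$
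The probability space is finite, so all expectations are finite. Let $\mathbf E_l$ be the expectation over the index drawn in step $l$. Then
$$\mathbf E_lv^l=\frac{\chi_l\alpha}MB^TS(\zeta^l-\omega^l),\qquad\mathbf E_l\|\xi^l\|^2\le\frac{2\alpha^2}M\kappa_l. \tag{3.9}$$
The step replaces $\omega_e$ by $(1-\alpha)\omega_e+\alpha\zeta_e$. By convexity,
$$\mathbf E_l\|\omega^{l+1}\|^2-\|\omega^l\|^2\le\frac{\chi_l\alpha}M\big(\|\zeta^l\|^2-\|\omega^l\|^2\big). \tag{3.10}$$
Finally, $W_z([t_l,t_{l+1}])=-\langle v^l,x^l-z\rangle+W([t_l,t_{l+1}])$. So (3.6) gives, for $j<j'$,
$$W_z([t_j,t_{j'}])\le\sum_{l=j}^{j'-1}\Big(-\langle v^l,x^l-z\rangle+C\|\xi^l\|^2\Big)+C\gamma Z([t_j,t_{j'}]). \tag{3.11}$$

**Step 2: Bound the variation in terms of $\Theta$.**

Take $z=x^j$ in (3.11). For $l\ge j$ we have $\chi_l\le\chi_j$. Hence (3.9) gives
$$-\mathbf E_l\langle v^l,x^l-x^j\rangle=-\frac{\chi_l\alpha}M\langle\zeta^l-\omega^l,S(\zeta^l-\zeta^j)\rangle\le\frac CM(\kappa_l+\kappa_j).$$
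By Lemma 3.3,
$$\mathbf E\Delta([t_j,t_{j'}])\le\frac CM\sum_{l=j}^{j'-1}\mathbf E(\kappa_l+\kappa_j)+C\gamma\,\mathbf EZ([t_j,t_{j'}]).$$

Let $V'$ be defined like $V$, but using only the times $t_0,\dots,t_T$. Apply Lemma A.2 to the indices $0,\dots,T$, and average over the $2^L$ shifts of the dyadic grid. A given index $j$ starts a grid interval of length $2^q$ for a fraction $2^{-q}$ of the shifts. So each $\kappa_j$ receives total weight $O(1)$ on each scale, and
$$\mathbf EV'\le CL^2(\Theta+\gamma\,\mathbf EZ).$$

An increment between times in different steps can be cut at the first and last step boundaries between them. This shows that
$$V([0,t_T])\le3V'+3\sum_{\text{steps }I}V(I).$$
By (3.7) and (3.9), the last sum also has expectation at most $CL^2(\Theta+\gamma\,\mathbf EZ)$. Now use $Z\le5V+\delta^2N$ and absorb the term $CL^2\gamma\,\mathbf EZ$. We obtain
$$\mathbf EZ\le CL^2\Theta+C\delta^2N. \tag{3.12}$$

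**Step 3: Bound $\Theta$.**

Consider the nonnegative function of time
$$\Phi=\tfrac12\|x-x^*\|_G^2+\sum_i\big(D_i(x^*)+2\beta^2\big)+\tfrac14\|\omega\|^2 .$$
The left side of (3.8) is at most $\|\zeta-\omega\|^2+\frac14\|\zeta\|^2$. So at time $0$,
$$\tfrac12\|x-x^*\|_Q^2+\sum_iD_i(x^*)\le\|\zeta-\omega\|^2\le2n.$$
It follows that $\|x-x^*\|_Q^2$, $\|\zeta\|^2$ and $\|\omega\|^2$ are all at most $Cn$. Since $G\preceq3Q$, we get $\Phi(0)\le Cn$.

By (3.8) and (3.9),
$$-\mathbf E_l\langle v^l,x^l-x^*\rangle\le-\frac{\chi_l\alpha}M\Big(\tfrac12\|\zeta^l\|^2-2\beta^2N\Big).$$
Apply Lemma 3.2 with $z=x^*$ on $[0,t_T]$, noting that $y$ is constant on $[0,t_0]$. Together with (3.9)–(3.11), this yields
$$\mathbf E\Phi(t_T)\le\Phi(0)-\frac\alpha4\Theta+2\alpha\beta^2NL+C\alpha^2\Theta+C\gamma(\mathbf EZ+\delta^2N).$$
Insert (3.12). Choose $\alpha$, and then $c_0$, so that $C\alpha^2+C\gamma L^2\le\alpha/8$. Then
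$$\mathbf E\Phi(t_T)+\frac\alpha8\Theta\le Cn. \tag{3.13}$$

**Step 4: Bound the probability of failure.**

Here the implied constants may depend on $\alpha$ and $c_0$, but not on $C_0$. Unless the process is frozen, it agrees with the actual attempt, and the test $\|\xi\|>Ln$ never causes failure. We bound three probabilities.

First, by (2.3),
$$\|\zeta-\omega\|^2\le2M\|x-x^*\|_G^2+2\|\omega\|^2\le8M\Phi .$$
A frozen process therefore has $\Phi(t_T)>L^2n^2/(8M)$. By (3.13), freezing has probability $O(L^{-2})$.

Second, $\mathbf E\kappa_{T^*}=\Theta/L=O(n/L)$. So the probability that an unfrozen process fails the final test is $O(1/L)$.

Third, $\mathbf EZ=O(L^2n)$ by (3.12), and $\mathbf E\sum_l\|\xi^l\|^2=O(n)$ by (3.9). By Lemma 3.6, the expected number of operations is $O(L^{11}n\tau^3)$. So the budget is exceeded with probability $O(1/L)$.

For large $C_0$, an attempt thus succeeds with probability at least $1/2$. On success all offsets are zero, so the output is $t'$-centered by Lemma 3.1. The expected cost of a phase is $O(L^{12}n\tau^3)$.

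**Step 5: Find a first centered triple.**

We return to the unscaled data. Let $c^0=-\nabla\phi(x^0)$, so that $\|c_i^0\|\le2\sqrt\nu/\lambda_{\min}(x^0)$. Consider the linear objective $\langle c^0,x\rangle$, with $G=0$, $M=0$ and the same layout. For it, $x^0$ with $g=\nabla\phi(x^0)$ is $1$-centered.

Run phases with decreasing $t$ until $tR\max_i\|c_i^0\|\le\delta^2$. The resulting $x,g$ satisfy $\|\eta_i\|_{x_i}^*\le10\delta^2$. Put
$$\hat t=\frac{\delta^2}{R\|\nabla f(x)\|+\varepsilon},\qquad u=Bx,\qquad\hat g=g+tc^0-\hat t\,\nabla f(x).$$
By (2.1), the triple $(x,u,\hat g)$ is $\hat t$-centered for $(P)$.

**Step 6: Count the phases.**

Let $(x,u,g)$ be $t$-centered, and let $z\in\operatorname{int}X$ satisfy $\mathcal Az=b$. By (3.1), (2.3) and Lemma 2.2,
$$\begin{aligned}(tf+\phi)(x)-(tf+\phi)(z)&=t\langle Bx-u,SB(x-z)\rangle-\frac t2\|x-z\|_Q^2-\sum_iD_i(z)\\&\le t\|Bx-u\|^2+2\beta^2N\le2n.\end{aligned}$$
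Let $z$ be the midpoint of $x$ and an optimal solution in $X$. Then $z_i\succeq x_i/2$ and $R-\operatorname{tr}z_i\ge(R-\operatorname{tr}x_i)/2$. So $\phi(z)\le\phi(x)+N(\nu+1)\log2$. Convexity of $f$ now gives
$$f(x)-f_{\rm opt}\le8n\nu/t .$$

It suffices to increase $t$ from $\hat t$ to $8n\nu/\varepsilon$. On $X$ we have $\|\nabla f\|\le\|c\|+\sqrt NR\|Q\|$. Hence Steps 5 and 6 together need
$$O(\theta^{-1}\log(n\nu\Gamma))=O(\sqrt\nu\,L^6\log(n\nu\Gamma))$$
phases. Multiplying by the cost of a phase completes the proof. □

Theorem 1.1 follows from Theorem 3.7 and Lemma 2.3.

## 4. Conclusions and remarks

Under assumption (A), CQSCO with a Hessian of Laplacian type can be solved with expected work nearly linear in the size of the graph, and polynomial in the block dimension and the number of coupling equations. The total rank contributes no additional factor $\sqrt r$.

The maps $F_i$ in (1.1) are arbitrary, and equations within one block do not count towards $p$. So a block may carry auxiliary variables. This covers additional nonlinear convex terms $\sum_if_i(x_i)$ with symmetric cone representations, provided the lifted problem satisfies (A) and $k,\nu$ refer to the lifted blocks.

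The result concerns total work in exact arithmetic. The method makes many small sequential moves, so it gives no better bound on the number of full Newton steps. The exponents of the logarithms have not been optimized. For a general $Q$ we do not know a splitting with small $n$ and $\tau$.

## Appendix A. Some technical lemmas

The first two lemmas are standard. The second is the chaining argument of Rademacher and Menshov.

**Lemma A.1.** *Let $d=\|z'-z\|_z$. The Riemannian distance between $z$ and $z'$ is at least $\log(1+d)$. If $d<1$, it is at most $-\log(1-d)$.*

*Proof.* Let $z(s)$ be a unit-speed curve starting at $z$. Self-concordance gives $|\frac d{ds}\log\|h\|_{z(s)}|\le1$ for $h\ne0$. Hence $\|\dot z(s)\|_z\le e^s$, and integration gives the lower bound. For the upper bound, apply Lemma 2.1(ii) along the segment from $z$ to $z'$. □

**Lemma A.2.** *Let $\rho$ be a pseudometric on $\{0,\dots,K\}$, where $K\le2^L$. Fix an integer shift $a$. Let $\mathcal D$ consist of the intervals $[a+j2^q,a+(j+1)2^q]\subseteq[0,K]$ with $j\in\mathbf Z$ and $0\le q\le L$. Then every increasing sequence $(s_l)$ satisfies*
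$$\sum_l\rho(s_l,s_{l+1})^2\le2(L+1)\sum_{[s,s']\in\mathcal D}\rho(s,s')^2 .$$

*Proof.* Each $[s_l,s_{l+1}]$ is a non-overlapping union of members of $\mathcal D$, with at most two of each length. No member is used for two values of $l$. Apply the triangle and Cauchy–Schwarz inequalities. □

**Lemma A.3.** *A block diagonally dominant $Q$ can be put in the form (1.1) in $O(mk^3)$ operations.*

*Proof.* Let $F_i$ embed $\mathcal V_i$ isometrically in the first $k$ coordinates of $\mathbf R^{2k}$. For an edge $e=ij$, put $w_e=w_{ij}$. The map $T=-Q_{ij}/w_e$ is a contraction. Choose $T'$ with $k$ rows such that $T'^TT'=I-T^TT$.

Then $h\mapsto(Th,T'h)$ is an isometry, so it equals $O_eF_j$ for some orthogonal $O_e$. We have
$$w_e\|F_ih_i-O_eF_jh_j\|^2=w_e\|h_i\|^2+w_e\|h_j\|^2+2\langle h_i,Q_{ij}h_j\rangle .$$
Take $Q_i=Q_{ii}-\sum_jw_{ij}I$. □

## Appendix B. Proof of Lemma 2.3

We identify operators with their quadratic forms. Let $\mathcal E_e$ be the term of edge $e$ in (1.1), and let $\mathcal E(P)$ be the sum of these terms over an edge set $P$. Put $\ell=1+\lceil\log_2m\rceil$.

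**The forest.** Give edge $e$ the length $1/w_e$. By [1], in $O(m\log^2m)$ operations one finds a spanning forest $\mathcal T$ with
$$\sum_ew_e\operatorname{length}(P_e)=O(m\log^2m).$$
Here $P_e$ is the path in $\mathcal T$ between the ends of $e$. For $e\notin\mathcal T$, put $R_e=1/w_e+\operatorname{length}(P_e)$. Then $\sum_{e\notin\mathcal T}w_eR_e=O(m\log^2m)$.

For orthogonal $U_i$, replacing $F_i$ by $U_iF_i$ and $O_e$ by $U_iO_eU_j^T$ leaves (1.1) unchanged. So we may assume that $O_e=I$ on $\mathcal T$. Write $\hat h_i=F_ih_i$.

Decompose $\mathcal T$ by repeatedly removing a centroid from each component. Let $\mathcal T_a$ be the component from which vertex $a$ is removed. Each edge lies in at most $\ell$ of the $\mathcal T_a$. Assign $e=ij\notin\mathcal T$ to the first removed vertex $a$ of $P_e$, so that $P_e\subseteq\mathcal T_a$. Define a form in the single block $h_a$ by
$$\Lambda_e=\|(I-O_e)\hat h_a\|^2/R_e .$$
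We have
$$\hat h_i-O_e\hat h_j=(\hat h_i-\hat h_a)+O_e(\hat h_a-\hat h_j)+(I-O_e)\hat h_a .$$
The triangle and Cauchy–Schwarz inequalities along $P_e$ therefore give
$$\Lambda_e\preceq\mathcal E_e+\mathcal E(P_e),\qquad\mathcal E_e\preceq2w_eR_e\big(\mathcal E(P_e)+\Lambda_e\big). \tag{B.1}$$

**One form for each vertex.** Let $E_a$ be the set of edges assigned to $a$. Start with $E=E_a$, and let $A$ be the average of the $\Lambda_e$ over $E$. With $A^+$ the pseudoinverse, the average of $\operatorname{Tr}(A^+\Lambda_e)$ equals $\operatorname{rank}A\le k$. So at least half of the edges satisfy $\operatorname{Tr}(A^+\Lambda_e)\le2k$. Since the range of $\Lambda_e$ lies in that of $A$, these edges satisfy $\Lambda_e\preceq2kA$.

Remove these edges and repeat until $E$ is empty. Let $\Lambda^a$ be the sum of the at most $\ell$ averages obtained. Using (B.1),
$$\Lambda_e\preceq2k\Lambda^a\quad(e\in E_a),\qquad\Lambda^a\preceq\ell\big(\mathcal E(\mathcal T_a)+\mathcal E(E_a)\big).$$
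Summing over $a$ gives $\sum_a\Lambda^a\preceq\ell^2Q$.

**The splitting.** Define
$$G=\mathcal E(\mathcal T)+\sum_a\big(Q_a+\ell^{-2}\Lambda^a\big),\qquad\text{so that}\qquad Q=G+\sum_{e\notin\mathcal T}\mathcal E_e-\sum_a\ell^{-2}\Lambda^a .$$
The terms outside $G$, taken with positive signs, sum to at most $2Q$. Moreover, $\ell^{-2}\Lambda^a\preceq G$, and (B.1) gives $\mathcal E_e\preceq4k\ell^2w_eR_e\,G$.

Divide each $\mathcal E_e$ with $e\notin\mathcal T$ into $\lceil4k\ell^2w_eR_e\rceil$ equal parts, and factor each $\ell^{-2}\Lambda^a$. This gives (2.3) with $M=O(mk\log^4m)$. If all $O_e=I$, then all $\Lambda_e$ vanish, and $\lceil2w_eR_e\rceil$ parts suffice.

**The layout.** Attach a pendant edge to each vertex of $\mathcal T$. By [2], the edges of any tree can be arranged as the leaves of a binary tree of logarithmic height, such that the edges below each node share at most two vertices with the remaining edges. This takes $O(m\log m)$ operations in total. Do this for each component, and join the results by a balanced binary tree.

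Let each edge of $\mathcal T$ represent its term $\mathcal E_e$. Replace the pendant edge at $a$ by a node with two leaves, namely the block $a$ and the term $Q_a+\ell^{-2}\Lambda^a$. At most two blocks and at most $p$ equations cross any node. So the width is at most $2k+p$. All the constructions above take $O(n\tau^3\log n)$ operations. □
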